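# LASC: Lazy Aggregation with a Slow Cache and a Tight Theory of How Often Workers Must Communicate

Claude

*Autonomous unpublished manuscript*

## Abstract

Lazy aggregation lets a worker skip an upload when the server can already guess its gradient. Richtárik et al. (2022) proved that this preserves the rate of gradient descent (GD), and left open how often uploads are skipped. We determine how often they can be.

For $n$ workers with smooth convex losses, GD needs on the order of $K=L\Delta/\varepsilon^2$ steps and $nK$ uploads to find an $\varepsilon$-stationary point. Standard lazy rules save nothing in the worst case, and variance-reduced gradient estimators need about $n+K$ uploads. We give a lazy mechanism, LASC, that takes $O(K)$ steps, each within a prescribed constant relative error of the true gradient step, using only
$$\widetilde O\big(n+n^{1/3}K^{2/3}\big)$$
uploads. We prove that the term $n^{1/3}K^{2/3}$ is optimal for all methods whose path follows the gradient in a weak, averaged sense, even with randomization and messages of unlimited size. For $\sigma$-weakly convex losses with $\sigma\le L/n$, both bounds gain the term $(n\sigma/L)^{1/3}K$.

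Thus a communication mechanism can beat GD by a polynomial factor even with one worker, but it cannot reach the accelerated rate while its steps remain gradient-like.

## 1 Introduction

### 1.1 Distributed training and the cost of uploads

We consider the problem
$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big],$$
where $f_i$ is the loss held by worker $i$. In each round a server broadcasts a model, and every worker evaluates its gradient there. An *upload* is a message from one worker to the server. As is usual in work on lazy aggregation, we count uploads and do not charge for broadcasts or silence.

### 1.2 Gradient descent with a communication mechanism

Many communication-efficient methods take the form
$$x^{t+1}=x^t-\gamma g^t, \tag{1}$$
where a *communication mechanism* supplies an estimate $g^t$ of $\nabla f(x^t)$. When the estimate is accurate, the method inherits the guarantees of GD, including those for nonconvex problems.

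We ask how many uploads this requires. Table 1 summarizes the answer. Throughout, $L$ is the smoothness constant, $\Delta$ bounds the initial suboptimality, the goal is $\|\nabla f(x)\|\le\varepsilon$, and
$$K:=L\Delta/\varepsilon^2\ge 1.$$

**Table 1.** Total uploads for smooth convex $f_i$, up to logarithmic factors.

| Method | Type of step | Uploads |
|---|---|---|
| GD; LAG (Section 2.2) | gradient or estimate | $nK$ |
| PAGE (Li et al., 2021) | gradient estimate | $n+\sqrt n\,K$ |
| SARAH (Nguyen et al., 2017) | gradient estimate | $n+K$ |
| **LASC (Theorem 5.7)** | gradient estimate | $n+n^{1/3}K^{2/3}$ |
| **Lower bound for $K\gtrsim n$ (Theorem 5.11)** | any gradient-like method | $n^{1/3}K^{2/3}$ |
| OGM-G (Kim & Fessler, 2021) | accelerated | $n\sqrt K$ |
| Zhou et al. (2022) | accelerated | $n+\sqrt{nK}$ |

## 2 Motivation and Background

### 2.1 Three point compressors

Richtárik et al. (2022) unified error feedback and lazy aggregation through *three point compressors* (3PC). Their analysis uses a quantity $G^t\ge\|g^t-\nabla f(x^t)\|^2$ that satisfies
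$$\mathbb E\,G^{t+1}\le(1-A)\,\mathbb E\,G^t+BL^2\,\mathbb E\|x^{t+1}-x^t\|^2 \tag{2}$$
for constants $A\in(0,1]$ and $B\ge0$. The methods EF21, LAG, CLAG and MARINA all satisfy (2).

Inequality (2) bounds the number of rounds, but says nothing about the number of uploads. Those authors point out that the frequency of skipping is hard to estimate and leave it unresolved.

### 2.2 Lazy aggregation

In LAG (Chen et al., 2018), the server caches the last gradient of each worker. The worker replaces it when it becomes too inaccurate. Chen et al. prove savings when some workers have much smaller smoothness constants than others. Two examples show that there need not be any savings in general.

*The trigger of Richtárik et al.* fires when the cache error exceeds $\sqrt\zeta$ times the latest change of the gradient. Take $f_i(x)=(\mu x_1^2+Lx_2^2)/2$ with $\mu\ll L$, start at $(1,0)$, and let $\varepsilon=\mu/2$. Between uploads the gradient moves in equal increments, so the trigger fires at least once every $1+\sqrt\zeta$ rounds. Their stepsize is at most $1/(L(1+\sqrt\zeta))$. Each worker therefore uploads $\Omega(L/\mu)=\Omega(K)$ times.

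*A step-based trigger*, as in Chen et al., fires when the cache error exceeds $c\|g^{t-1}\|$, where $0<c<1$. For $\gamma\le1/L$, put $s=\lceil2/(\gamma L)\rceil$. Take $f_i(x)=x_1^2/(s\gamma)-x_2$, flattened for large $x_2$. Start with gradient $(a,-1)$, where
$$2a(1-1/s)\le c\sqrt{1+a^2}<2a.$$
The trigger fires after exactly $s$ rounds, when the gradient is $(-a,-1)$, and the pattern repeats. Again there are $\Omega(nK)$ uploads.

In the second example the gradient along the exact gradient flow quickly becomes almost constant. The uploads are caused by the cache, which overreacts to each message. Our method removes this feedback.

### 2.3 Sampling and acceleration

Variance reduction lowers the cost to about one upload per step on convex problems (Nguyen et al., 2017). Acceleration lowers it further, but gives up the requirement that each step follow the gradient. We show that one can go polynomially below one upload per step while keeping this requirement. We also show that it must be given up to reach the accelerated rate.

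Several of our tools have earlier sources:

- Dyadic decompositions of time are used in continual counting (Dwork et al., 2010).
- Sampling by magnitude is used in gradient sparsification (Wangni et al., 2018).
- A slowly moving reference vector appears in DIANA (Mishchenko et al., 2019) and in momentum methods.
- Our potential uses the aggregate linearization error of bundle methods (Kiwiel, 1983).
- Hiding random directions in orthogonal blocks is a standard lower-bound technique (Woodworth & Srebro, 2016).

## 3 Summary of Contributions

- **A new lazy mechanism.** LASC keeps a slowly changing average of past gradients. The server steps along this average whenever it is accurate, and along a fresh estimate otherwise. The fresh estimate does not overwrite the average.

- **Sublinearly many uploads.** On convex problems, $O(K)$ accurate gradient steps cost $\widetilde O(n+n^{1/3}K^{2/3})$ uploads. An average worker speaks $\widetilde O(1+(K/n)^{2/3})$ times. With condition number $\kappa$, the total is $\widetilde O((n+n^{1/3}\kappa^{2/3})\log(1/\varepsilon))$.

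- **Nonconvex guarantees.** Accuracy and convergence require no convexity. For $\sigma$-weakly convex losses with $\sigma\le L/n$, the long-run cost is $\widetilde O((n\sigma/L)^{1/3})$ uploads per round.

- **Matching lower bounds.** The dependence on $n$, $K$ and $\sigma$ is optimal among gradient-like methods. This class contains every method satisfying (2), when it starts from exact gradients and uses at most half its theoretical stepsize.

## 4 Lazy Aggregation with a Slow Cache

The method runs in epochs. Within an epoch, time starts at $t=0$ and we write
$$\tilde f_i(x)=f_i(x)+\frac\sigma2\|x-x^0\|^2,\qquad u_i^t=\nabla\tilde f_i(x^t).$$
For convex losses $\sigma=0$. We set $u_i^t=u_i^0$ for $t<0$. Dropping the index $i$ denotes the average over workers.

### 4.1 The trigger

For a threshold $\tau>0$, define a random map $\mathcal Q$ as follows. If $\|c\|\le\tau$, then $\mathcal Q(c)=0$. Otherwise,
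$$\mathcal Q(c)=\begin{cases}c/\pi&\text{with probability }\pi:=\min\{1,\|c\|^2/(n\tau^2)\},\\0&\text{otherwise.}\end{cases}$$
Each use of $\mathcal Q$ draws a fresh coin. A zero output is conveyed by silence.

### 4.2 Tracking the gradient

Fix a period $P=2^H$. For $0\le j\le H$ and $t$ divisible by $2^j$, define block averages and their differences:
$$b_{i,j}^t=2^{-j}\sum_{k=t-2^j+1}^{t}u_i^k,\qquad c_{i,j}^t=b_{i,j}^t-b_{i,j}^{t-2^j}.$$
Let $t_j=2^j\lfloor t/2^j\rfloor$. Since $b_{j+1}^{t_{j+1}}=b_j^{t_{j+1}}-\frac12c_j^{t_{j+1}}$, telescoping over $j$ gives
$$u^t=b_H^{t_H}+\sum_{j=0}^{H-1}\Big(\tfrac12c_j^{t_{j+1}}+\mathbf 1[t_j\ne t_{j+1}]\,c_j^{t_j}\Big). \tag{3}$$
The server obtains an estimate $\hat u^t$ by replacing each $c_j^k$ in (3) with $\frac1n\sum_i\mathcal Q(c_{i,j}^k)$. Note that $c_{i,j}^0=0$.

### 4.3 The slow cache

Each worker maintains the moving average
$$w_i^0=u_i^0,\qquad w_i^t=(1-1/M)\,w_i^{t-1}+u_i^t/M,$$
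and uploads it every $P$ rounds. The server's cache is $v^t=w^{t_H}$. Given a tolerance $\eta$, the server uses
$$g^t=\begin{cases}v^t&\text{if }\|\hat u^t-v^t\|\le8\eta,\\ \hat u^t&\text{otherwise.}\end{cases} \tag{4}$$

**Algorithm 1 (LASC).** The inputs are $\varepsilon$, $L$, $\sigma\in[0,L]$, a relative error $\delta\in(0,\frac12]$, a round budget $T$, an epoch-length bound $T_0\in[8,T]$, and a failure probability $p\le1/T$.

Let $P=2^H$ be the largest power of two not exceeding $\min\{T_0,n^{2/3}T_0^{1/3}\}$. Set
$$M=100\sqrt{T_0P},\qquad \gamma=\frac1{2L},\qquad \Lambda=\ln(4T/p).$$
Repeat the following epoch, halting if the round budget is exhausted.

1. All workers upload their gradients at the current point $x^0$. Let $G=\|\nabla f(x^0)\|$. If $G\le\varepsilon$, return $x^0$.
2. Broadcast $\theta=\delta G/8$, $\eta=\theta/9$ and $\tau=\eta/(5H\Lambda)$.
3. For $t=0,1,\dots$:
   - If $t\ge1$, worker $i$ sends $\mathcal Q(c_{i,j}^t)$ for each $j<H$ with $2^j\mid t$. If also $P\mid t$, it sends $b_{i,H}^t$ and $w_i^t$.
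   - The server computes $g^t$ from (4).
   - If $\|g^t\|<3G/8$ or $\sigma\|x^t-x^0\|>\theta$, start a new epoch at $x^t$.
   - Otherwise, broadcast $x^{t+1}=x^t-\gamma g^t$.

Each worker stores $O(\log P)$ vectors and computes one gradient per round. In the upper bounds, every transmitted vector counts as a separate upload.

## 5 Theory

### 5.1 Assumptions

**Assumption 5.1.** At the initial point, $f-\inf f\le\Delta$.

**Assumption 5.2.** Each $f_i$ has an $L$-Lipschitz gradient.

**Assumption 5.3.** Each $f_i+\frac\sigma2\|\cdot\|^2$ is convex, where $0\le\sigma\le L$.

### 5.2 Convergence and the number of uploads

The first lemma holds for arbitrary differentiable losses.

**Lemma 5.4 (Tracking).** With probability at least $1-p$, we have $\|\hat u^t-u^t\|\le\eta$ in every round of every epoch.

The next two lemmas are deterministic. They use Assumptions 5.2 and 5.3, and concern an epoch with rounds $0,\dots,N$, where $N+1\le T_0$ and the conclusion of Lemma 5.4 holds.

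**Lemma 5.5 (Corrections are rare).** We have $\sum_{t=0}^N\|g^t-v^t\|^2\le9MG^2$.

**Lemma 5.6 (Local gradients vary little).** For every $j<H$,
$$\sum_{1\le t\le N,\ 2^j\mid t}\ \frac1n\sum_{i=1}^n\|c_{i,j}^t\|^2=O(MG^2/\delta).$$

Together they give our first main result.

**Theorem 5.7.** Let Assumptions 5.1 and 5.2 hold. Run LASC with $T=\lceil87K\rceil$ and $T_0=\min\{87K,8L/\sigma\}$.

1. With probability at least $1-p$, every step satisfies
$$\|g^t-\nabla f(x^t)\|\le\delta\|\nabla f(x^t)\|,$$
and the method returns an $\varepsilon$-stationary point within $86K$ steps.
2. If Assumption 5.3 also holds, the expected number of uploads is
$$\widetilde O\Big(n+n^{1/3}K^{2/3}+\Big[\Big(\frac{n\sigma}L\Big)^{1/3}+\frac{n\sigma}L\Big]K\Big).$$

Here $\widetilde O$ hides a factor $O(\delta^{-4}\log^6(T/p))$.

### 5.3 Convergence under the PŁ condition

**Corollary 5.8.** Let the $f_i$ be convex and $L$-smooth. Suppose that $\|\nabla f\|^2\ge2\mu(f-\inf f)$, and put $\kappa=L/\mu\ge1$. Let $G_0>\varepsilon$ be the initial gradient norm and $E=\lceil\log_2(G_0/\varepsilon)\rceil$.

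With $\sigma=0$, $T_0=44\kappa$ and $T=\lceil44\kappa(E+1)\rceil$, LASC returns an $\varepsilon$-stationary point with probability at least $1-p$. Its expected number of uploads is
$$\widetilde O\big((n+n^{1/3}\kappa^{2/3})E\big).$$

### 5.4 A matching lower bound

A *protocol* broadcasts points $x^0=0,x^1,\dots,x^T$, possibly repeated, along with any side information. Worker $i$ observes $f_i$ and $\nabla f_i$ at these points. After each broadcast it stays silent or uploads an arbitrary message. The server may use everything it has received, including the pattern of silence. Shared randomness is allowed.

Let $W$ be the line integral $\int\|\nabla f(x)\|\,\|dx\|$ along the polygon through the broadcast points, up to the first $\varepsilon$-stationary point on it. Set $W=\infty$ if there is no such point. Along gradient flow, this integral equals the decrease of $f$.

**Definition 5.9.** A protocol is *$\Gamma$-gradient-like* if $\Pr(W\le\Gamma\Delta)\ge\frac12$ on every problem satisfying Assumptions 5.1–5.3.

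This definition does not constrain individual steps.

**Lemma 5.10.** LASC, as configured in Theorem 5.7, is $7$-gradient-like. Any method (1) satisfying (2) with $G^0=0$ is $8$-gradient-like, provided that
$$\gamma\le\frac1{2L(1+\sqrt{B/A})}\qquad\text{and}\qquad T\ge\frac{8\Delta}{\gamma\varepsilon^2}.$$

**Theorem 5.11.** There is an absolute constant $c>0$ with the following property. Let $\Gamma\ge1$, $\sigma\le L/n$ and $K\ge n\Gamma/c$. Let $d$ exceed a suitable polynomial in $n$, $K$ and $T$. Then every $\Gamma$-gradient-like protocol with $T$ rounds makes, on some problem satisfying Assumptions 5.1–5.3, at least
$$c\Big(n^{1/3}\Big(\frac K\Gamma\Big)^{2/3}+\Big(\frac{n\sigma}L\Big)^{1/3}\frac K\Gamma\Big)$$
uploads in expectation.

### 5.5 Commentary

For constant $\Gamma\ge7$, $K\gtrsim n$ and $\sigma\le L/n$, the two theorems match up to logarithms. The optimal number of uploads per GD step is
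$$\widetilde\Theta\Big(\Big(\frac nK+\frac{n\sigma}L\Big)^{1/3}\Big).$$

The lower bound also applies to ordinary first-order optimization: take $n=1$ and count each oracle call as an upload. Any method that attains the accelerated complexity $O(\sqrt K)$ must have $\Gamma=\Omega(K^{1/4})$. On some convex functions it therefore moves almost orthogonally to the gradient, in the average weighted by $\|\nabla f\|\,\|dx\|$.

LASC does not use fewer uploads than accelerated variance reduction, and Theorem 5.11 shows that no gradient-like method can match that rate when $K\gg n$. The lower bound assumes that workers evaluate their losses only at broadcast points. We do not claim tightness for $\sigma>L/n$ or for growing $\Gamma$, and we have not optimized the constants or logarithms.

# Appendix

## A Proofs of the Upper Bounds

### A.1 Three standard facts

If $\phi$ is convex and $1$-smooth, then (Nesterov, 2018, Theorem 2.1.5)
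$$\phi(y)\ge\phi(x)+\langle\nabla\phi(x),y-x\rangle+\tfrac12\|\nabla\phi(y)-\nabla\phi(x)\|^2. \tag{5}$$
Adding (5) to its mirror image gives cocoercivity: $\|\nabla\phi(x)-\nabla\phi(y)\|^2\le\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle$.

If $f$ is $L$-smooth, then (Li et al., 2021, Lemma 2)
$$f(x-\gamma g)\le f(x)-\frac\gamma2\|\nabla f(x)\|^2-\frac\gamma2(1-\gamma L)\|g\|^2+\frac\gamma2\|g-\nabla f(x)\|^2. \tag{6}$$

Let $Z_i$ be independent, mean-zero vectors in a Hilbert space, with $\|Z_i\|\le b$ and $\sum_i\mathbb E\|Z_i\|^2\le v$. The Bernstein form of Theorem 3.4 of Pinelis (1994) states that
$$\Pr\Big(\Big\|\sum_iZ_i\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2v+2br/3}\Big). \tag{7}$$

### A.2 Proof of Lemma 5.4

Consider one pair $(t,j)$ for which messages are drawn, and condition on the past. The vectors $c_i=c_{i,j}^t$ are then fixed.

Workers with $\|c_i\|\le\tau$ contribute an error of at most $\tau$ to the average. Workers who send with probability one contribute no error. For each remaining worker, $Z_i=(\mathcal Q(c_i)-c_i)/n$ has mean zero and satisfies
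$$\|Z_i\|\le\frac{\|c_i\|}{n\pi_i}=\frac{\tau^2}{\|c_i\|}\le\tau,\qquad \mathbb E\|Z_i\|^2\le\frac{\|c_i\|^2}{n^2\pi_i}=\frac{\tau^2}n.$$
Apply (7) with $r=2\Lambda\tau$. Since $\Lambda\ge1$, the total error is at most $3\Lambda\tau$, except with probability $2e^{-\Lambda}$.

There are at most $2T$ such pairs over all epochs. All their estimates are therefore accurate with probability at least $1-4Te^{-\Lambda}=1-p$. On this event, (3) gives
$$\|\hat u^t-u^t\|\le\tfrac32H\cdot3\Lambda\tau\le\eta. \qquad\square$$

### A.3 Proof of Lemma 5.5

Each $\tilde f_i$ is convex and $(1/\gamma)$-smooth. In this subsection and the next, replace $\tilde f_i(x)$ by $\tilde f_i(\gamma x)/\gamma$ and $x^t$ by $x^t/\gamma$. The gradients are unchanged, the losses become $1$-smooth, and $x^{t+1}=x^t-g^t$. For the analysis, we also take the step at $t=N$.

Write
$$a=1/M,\quad\beta=aP,\quad r^t=g^t-v^t,\quad\xi^t=u^t-g^t,\quad\rho_t=\theta+\|r^t\|.$$
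The parameter choices give $\beta\le1/100$ and $\beta T_0=M/10^4$.

By (4), either $r^t=0$ and $\|\xi^t\|\le9\eta=\theta$, or $\|r^t\|>8\eta$ and $\|\xi^t\|\le\eta$. In both cases,
$$\|\xi^t\|\le\theta,\qquad\|\xi^t\|\,\|r^t\|\le\tfrac18\|r^t\|^2,\qquad\|u^t-v^t\|\le\rho_t. \tag{8}$$

**The potential.** Let $\ell^0$ be the tangent plane of $\tilde f$ at $x^0$. Let $\ell^{t+1}$ be $(1-a)\ell^t$ plus $a$ times the tangent plane at $x^{t+1}$. Then $\ell^t$ has slope $w^t$, and $\ell^t\le\tilde f$ by convexity. Hence
$$V^t:=\tilde f(x^t)-\ell^t(x^t)+\frac M2\|w^t\|^2\ge0,\qquad V^0=\frac{MG^2}2.$$

Put $e=u^{t+1}-u^t$ and $q=g^t-w^t$. By (5),
$$(\tilde f-\ell^{t+1})(x^{t+1})\le(\tilde f-\ell^t)(x^{t+1})\le(\tilde f-\ell^t)(x^t)-\langle u^{t+1}-w^t,g^t\rangle-\tfrac12\|e\|^2.$$
The update of $w$ gives
$$\frac M2\big(\|w^{t+1}\|^2-\|w^t\|^2\big)=\langle u^{t+1}-w^t,w^t\rangle+\frac a2\|u^{t+1}-w^t\|^2.$$
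Add these relations and substitute $u^{t+1}-w^t=q+e+\xi^t$. Since $a\le\frac12$,
$$\begin{aligned}V^{t+1}-V^t&\le-\tfrac12\|q\|^2-\tfrac12\|q+e\|^2-\langle\xi^t,q\rangle+\tfrac a2\|q+e+\xi^t\|^2\\&\le-\tfrac12\|q\|^2+\|\xi^t\|\,\|q\|+a\|\xi^t\|^2.\end{aligned}$$

Now $q=r^t+z^t$, where $z^t=v^t-w^t$. Using (8) and $\|q\|^2\ge\frac12\|r^t\|^2-\|z^t\|^2$, we obtain
$$V^{t+1}-V^t\le-\tfrac18\|r^t\|^2+\tfrac12\|z^t\|^2+\theta\|z^t\|+a\theta^2. \tag{9}$$

**Staleness of the cache.** The cache is constant from time $t_H$ to time $t$. Unrolling the recursion for $w$ and using (8) gives
$$\|z^t\|\le a\sum_{k=t_H+1}^t\rho_k.$$
Each sum has fewer than $P$ terms, and each $\rho_k$ appears in fewer than $P$ sums. Therefore
$$\sum_t\|z^t\|\le\beta\sum_t\rho_t,\qquad\sum_t\|z^t\|^2\le\beta^2\sum_t\rho_t^2.$$

Let $R=\sum_{t=0}^N\|r^t\|^2$. Sum (9), using $V^{N+1}\ge0$, $\theta\le\rho_t$ and $a\le\beta$:
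$$\frac R8\le\frac{MG^2}2+3\beta\sum_t\rho_t^2\le\frac{MG^2}2+6\beta(T_0\theta^2+R).$$
Since $6\beta\le1/16$, $\beta T_0=M/10^4$ and $\theta\le G$, we conclude that $R\le9MG^2$. $\square$

### A.4 Proof of Lemma 5.6

Fix $s=2^j<P$, and let $Q$ be the sum to be bounded. For $t<0$, set $x^t=x^0$, $g^t=v^t=r^t=0$ and $\xi^t=u^0$. Then $u^t=g^t+\xi^t$ and $\|\xi^t\|\le G$ for all $t\le N$. Define
$$X^t=x^{t-s}-x^t,\qquad Y^t=g^t-g^{t-s}=X^{t+1}-X^t.$$
Note that $X^t=0$ for $t\le0$.

The vector $c_{i,j}^t$ is the average of $u_i^k-u_i^{k-s}$ over one block. Jensen's inequality and cocoercivity give
$$sQ\le\sum_{t=0}^N\frac1n\sum_i\|u_i^t-u_i^{t-s}\|^2\le-\sum_{t=0}^N\langle Y^t+\xi^t-\xi^{t-s},X^t\rangle.$$

For the first part of this sum, we have
$$-\langle Y^t,X^t\rangle=\tfrac12\big(\|X^t\|^2-\|X^{t+1}\|^2+\|Y^t\|^2\big),$$
which sums to at most $\frac12\sum_t\|Y^t\|^2$. For the second part, summation by parts gives
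$$\sum_{t=0}^N\langle\xi^{t-s}-\xi^t,X^t\rangle=\sum_{t=0}^N\langle\xi^{t-s},X^t-X^{t-s}\rangle-\sum_{t=N-s+1}^N\langle\xi^t,X^t\rangle.$$
Since $X^t=\sum_{k<t}Y^k$, each sum on the right is at most $sG\sum_t\|Y^t\|$ in absolute value. Thus
$$Q\le\frac1{2s}\sum_{t=0}^N\|Y^t\|^2+2G\sum_{t=0}^N\|Y^t\|. \tag{10}$$

It remains to bound $Y^t=(r^t-r^{t-s})+(v^t-v^{t-s})$. The cache jumps only at times $kP$. Call the sizes of these jumps $J_k$, so that $J_0=G$. For $k\ge1$, unrolling $w$ and using (8) gives
$$J_k\le aJ_k+a\sum_{t=(k-1)P+1}^{kP}\rho_t,\qquad\text{and hence}\qquad J_k\le2a\sum_{t=(k-1)P+1}^{kP}\rho_t.$$
Each jump affects at most $s$ of the vectors $Y^t$, and each $Y^t$ contains at most one jump. Therefore
$$\sum_t\|Y^t\|\le2\sum_t\|r^t\|+PG+2\beta\sum_t\rho_t,$$
$$\frac1s\sum_t\|Y^t\|^2\le8R+2G^2+8\beta\sum_t\rho_t^2.$$

Every nonzero $r^t$ has norm above $8\eta=\delta G/9$. By Lemma 5.5, $\sum_t\|r^t\|\le81MG/\delta$. Since $P\le M$ and $\beta T_0\le M$, the two displayed quantities are $O(MG/\delta)$ and $O(MG^2)$, respectively. Substituting into (10) proves the lemma. $\square$

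### A.5 Proofs of Theorem 5.7 and Corollary 5.8

We return to the original scaling and work on the event of Lemma 5.4.

**Accuracy and descent.** Whenever a step is taken,
$$\|g^t-\nabla f(x^t)\|\le\theta+\sigma\|x^t-x^0\|\le\delta G/4\le G/8.$$
Also $\|g^t\|\ge3G/8$, so $\|\nabla f(x^t)\|\ge G/4$. This proves the relative error bound. By (6),
$$f(x^t)-f(x^{t+1})\ge\frac{3\gamma}8\|\nabla f(x^t)\|^2\ge\frac{3G^2}{256L}. \tag{11}$$
Every epoch with $G>\varepsilon$ takes a step, because $g^0=\nabla f(x^0)$. By (11), there are at most $86K$ steps in total. The method therefore returns before its budget is exhausted. This proves part 1.

**Length of an epoch.** Each epoch has $N+1\le87K$ rounds. If $\sigma>0$, then $\|x^{N-1}-x^0\|\le G/(16\sigma)$, and weak convexity gives
$$f(x^0)-f(x^{N-1})\le\frac{G^2}{15\sigma}.$$
By (11), $N-1\le6L/\sigma$. Hence $N+1\le T_0$.

**Cost of an epoch.** There are at most $n+2nT_0/P$ scheduled uploads. By Lemma 5.6, the probabilities of all triggered uploads sum to
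$$O\Big(\frac{HMG^2}{\delta\tau^2}\Big)=O(\delta^{-3}H^3\Lambda^2M).$$
The choice of $P$ gives $M\le100n^{1/3}T_0^{2/3}$ and $nT_0/P\le2\max\{n,n^{1/3}T_0^{2/3}\}$. The scheduled uploads and trigger probabilities of one epoch thus total
$$O\big(\delta^{-3}\log^5(T/p)\,(n+n^{1/3}T_0^{2/3})\big). \tag{12}$$

**Number of epochs.** Suppose an epoch ends with $\sigma\|x^N-x^0\|>\theta$. At each of its steps, $\|\nabla f(x^t)\|\ge G/4$ and $\|\nabla f(x^t)\|\ge\frac23\|g^t\|$. By (11), it decreases $f$ by at least
$$\frac G{16}\sum_{t<N}\gamma\|g^t\|\ge\frac{G\theta}{16\sigma}\ge\frac{\delta\varepsilon^2}{128\sigma}.$$
There are at most $128\sigma K/(\delta L)$ such epochs.

Any other epoch ends with $\|\nabla f(x^N)\|<3G/8+G/8=G/2$. Since $f$ decreases, we always have $G\le\sqrt{2L\Delta}$. So at most $O(\log(2K))$ of these epochs occur consecutively. The total number of epochs is
$$O\Big(\Big(1+\frac{\sigma K}{\delta L}\Big)\log(2K)\Big). \tag{13}$$

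**Total cost.** The expected number of uploads equals the expected sum of the scheduled uploads and the trigger probabilities. On the event of Lemma 5.4, this sum is at most the product of (12) and (13). Otherwise it is $O(nT)$, which contributes $O(nTp)=O(n)$. Substituting $T_0=\min\{87K,8L/\sigma\}$ proves part 2.

**The PŁ case.** At the start of an epoch, $f-\inf f\le G^2/(2\mu)$. By (11), the epoch has at most $128\kappa/3+1\le44\kappa$ rounds. Since $\sigma=0$, every epoch halves $G$. Apply (12) to each of the at most $E$ epochs. $\square$

## B Proofs of the Lower Bounds

### B.1 Proof of Lemma 5.10

Consider LASC on the event of Lemma 5.4. Step $t$ has length at most $\frac32\gamma\|\nabla f(x^t)\|$. Along it, the gradient norm is at most $\frac74\|\nabla f(x^t)\|$. By (11),
$$W\le\frac{21}8\gamma\sum_t\|\nabla f(x^t)\|^2\le7\Delta.$$

Now consider a method satisfying (2) with $G^0=0$. Summing (2) gives
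$$\sum_t\mathbb E\,G^t\le(B/A)L^2\gamma^2\sum_t\mathbb E\|g^t\|^2.$$
The stepsize satisfies $\gamma L+\gamma^2L^2B/A\le\frac12$. Summing (6) therefore yields
$$\gamma\sum_t\mathbb E\big[\|\nabla f(x^t)\|^2+\tfrac12\|g^t\|^2\big]\le2\Delta.$$
The integral of $\|\nabla f\|$ over step $t$ is at most
$$\gamma\|g^t\|\big(\|\nabla f(x^t)\|+\tfrac12\gamma L\|g^t\|\big)\le\gamma\big(\|\nabla f(x^t)\|^2+\tfrac12\|g^t\|^2\big).$$
By Markov's inequality, the total integral exceeds $8\Delta$ with probability at most $\frac14$. Likewise, the probability that no iterate is $\varepsilon$-stationary is at most $2\Delta/(\gamma T\varepsilon^2)\le\frac14$. $\square$

### B.2 The hard problems

Each worker's loss is a long slope lined with walls that meet it at a shallow angle. To slide along a wall, the server must learn a hidden direction. Running into the wall without that knowledge makes the gradient large.

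Fix integers $m,J\ge1$, and set
$$F=168\Gamma,\qquad D=8F\sqrt m,\qquad S=(m+1)D.$$
Worker $i$ has its own block of variables $(s_i,y_i)$, with $s_i\in\mathbb R$. It has $Jm$ walls, at positions
$$\omega=3jS+kD,\qquad0\le j<J,\quad1\le k\le m.$$
Each wall has its own subblock $y_{i\omega}\in\mathbb R^{d'}$ of $y_i$ and a hidden unit vector $e_{i\omega}$. The hidden vectors are independent and uniformly distributed.

For $z\in\mathbb R^m$, let
$$\mathcal H(z)=\max\big\{\langle\lambda,z\rangle-\tfrac12\|\lambda\|^2:\ \lambda\ge0,\ \|\lambda\|\le F\big\}.$$
This function is convex, nonnegative and $1$-smooth. It depends only on the positive part $z_+$, and $\|\nabla\mathcal H(z)\|=\min\{F,\|z_+\|\}$.

With $\omega=3jS+kD$, define
$$\Phi_{ij}(r,y_i)=\mathcal H\Big(\Big(\frac{r-kD}{\sqrt m}-\langle e_{i\omega},y_{i\omega}\rangle\Big)_{k=1}^m\Big).$$
The inner linear map has squared norm $2$, so $\Phi_{ij}$ is convex and $2$-smooth. By Cauchy–Schwarz,
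$$|\partial_r\Phi_{ij}|\le\|\nabla_y\Phi_{ij}\|\le F. \tag{14}$$

Let $\psi$ be convex and $1$-smooth, with $\psi(s)=-s$ for $s\le3JS$ and $\psi\ge-3JS-1$. We use two choices of a function $\chi$ and a constant $\nu$:

- **Convex version.** Take $J=1$, $\chi(s)=s$ and $\nu=0$.
- **Weakly convex version.** Take $\chi(0)=0$. Let $\chi'$ equal $1$ on $[0,S]$, vanish outside $[-S,2S]$, and be linear in between. Take $\nu=F/S\le1/(8m^{3/2})$.

Define
$$h_i=\psi(s_i)+\sum_{j<J}\Phi_{ij}\big(\chi(s_i-3jS),y_i\big),\qquad f_i=h_i+\frac\nu2s_i^2-\frac\nu{2n}\sum_{l=1}^ns_l^2.$$
Then $f=\frac1n\sum_ih_i$.

**Lemma B.1.**

1. Each $f_i$ is $4$-smooth and $(\nu/n)$-weakly convex. Also $f(0)-\inf f\le7JmD$.
2. If $s_i\le3JS$, then $\|\nabla h_i\|^2\ge\frac12$.
3. Suppose $|\langle e_{i\omega},y_{i\omega}\rangle|\le F$. If $s_i<\omega-D/4$, deleting this wall does not change $f_i$ near the point. If $s_i\in[\omega+D/4,\omega+3D/4]$, then $\|\nabla h_i\|\ge F$.

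*Proof.* Write $\chi_j(s)=\chi(s-3jS)$. At each $s$, at most one $\chi_j'(s)$ is nonzero, and it lies in $[0,1]$. Also $F\sum_j|\chi_j''|\le\nu$ almost everywhere.

Combine these facts with (14) and the convexity and smoothness of $\psi$ and $\Phi_{ij}$. They give
$$-\frac\nu2(s_i'-s_i)^2\le h_i(x')-h_i(x)-\langle\nabla h_i(x),x'-x\rangle\le\frac{3+\nu}2\|x'-x\|^2.$$
The linearization error of $f_i$ therefore lies between $-\frac\nu{2n}\|x'-x\|^2$ and $2\|x'-x\|^2$. This proves smoothness and weak convexity. Finally, $f(0)=0$ and $f\ge-3JS-1\ge-7JmD$, which completes part 1.

For part 2, let $\alpha=\|\nabla_yh_i\|$. By (14), $|\partial_sh_i+1|\le\alpha$. Hence $\|\nabla h_i\|^2\ge(1-\alpha)_+^2+\alpha^2\ge\frac12$.

For part 3, recall that $\chi$ is nondecreasing and is the identity on $[0,S]$. The wall's coordinate in the argument of $\mathcal H$ is thus at most $-F$ in the first case and at least $F$ in the second. $\square$

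### B.3 Proof of Theorem 5.11

Rescaling $x$ and $f$ preserves $K$, $\sigma/L$ and $W/\Delta$. We may therefore assume that $L=4$, $\varepsilon^2=1/(4n)$ and $\Delta=K/(16n)$.

Suppose that $m$ and $J$ satisfy
$$7JmD\le\Delta\le21JmD,\qquad\nu/n\le\sigma. \tag{15}$$
By Lemma B.1, the hard problems then satisfy Assumptions 5.1–5.3. We show that they force $nJm/16$ expected uploads, and choose $m$ and $J$ at the end.

**Step 1: unreported walls remain hidden.** If $W\le\Gamma\Delta$, the path reaches its first $\varepsilon$-stationary point within length $R_0:=\Gamma\Delta/\varepsilon$. We may thus stop the path, and all uploads, when its length reaches $R_0$. Every broadcast point then has norm at most $R_0$.

Say that wall $(i,\omega)$ is *reported before round $t$* if worker $i$ uploaded in some round $t'<t$ with
$$\max_{k\le t'}s_i^k\ge\omega-D/4.$$
Let $\mathcal E$ be the event that $|\langle e_{i\omega},y_{i\omega}^t\rangle|\le F$ for every $t$ and every wall not reported before $t$. We claim that $\Pr(\mathcal E)\ge\frac34$ when $d'$ is large enough.

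Fix the protocol's random seed. Suppose the first violation of $\mathcal E$ occurs in round $t$. Let $\Pi$ record who uploaded in each earlier round, and let $Z$ be the set of walls reported before $t$.

Simulate the protocol with all walls outside $Z$ deleted and with the upload pattern forced to be $\Pi$. A worker forced to speak when it would not sends a default message. By induction on rounds, this simulation reproduces all broadcasts up to $x^t$.

To see this, consider a message of worker $i$ in round $t'<t$. It depends on the worker's observations in rounds $k\le t'$. In those rounds, every wall $(i,\omega)\notin Z$ has $s_i^k<\omega-D/4$, since otherwise this message would report it. It also has $|\langle e_{i\omega},y_{i\omega}^k\rangle|\le F$, since there was no earlier violation. By Lemma B.1, deleting these walls leaves the observations unchanged.

For fixed $(t,\Pi,Z)$, the simulated point has norm at most $R_0$ and is independent of the hidden vectors outside $Z$. By concentration on the sphere, it violates the condition for a given wall outside $Z$ with probability at most $2\exp(-d'F^2/(2R_0^2))$. There are at most
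$$(T+1)\,2^{nT}\,2^{nJm}\,nJm$$
choices of $(t,\Pi,Z)$ and a wall. A union bound proves the claim with $d'$ polynomial in $n$, $K$ and $T$.

**Step 2: passing a wall silently is expensive.** With probability at least $\frac14$, both $\mathcal E$ and $W\le\Gamma\Delta$ hold. Consider such an outcome. Let $U_i$ be the number of uploads of worker $i$, and let $U=\sum_iU_i$.

At the first $\varepsilon$-stationary point,
$$\frac1{n^2}\sum_i\|\nabla h_i\|^2\le\frac1{4n}.$$
By Lemma B.1, at least $n/2$ workers have $s_i>3JS$ there. Fix one of them.

For each of its walls, let $t_\omega$ be the first round with $s_i\ge\omega-D/4$, and let $t'_\omega$ be the first round with $s_i\ge\omega+3D/4$. The intervals $[t_\omega,t'_\omega)$ are disjoint, though some may be empty. At least $Jm-U_i$ of them contain no upload by worker $i$.

Each such wall is unreported before $t'_\omega$. Hence $|\langle e_{i\omega},y_{i\omega}\rangle|\le F$ at every vertex up to $x^{t'_\omega}$, and so along the whole polygon up to that vertex. This part of the path crosses the interval $s_i\in[\omega+D/4,\omega+3D/4]$ before reaching the stationary point. By Lemma B.1, $\|\nabla h_i\|\ge F$ during the crossing. These intervals are disjoint for different walls, so
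$$\int\|\nabla h_i\|\,|ds_i|\ge\frac{FD}2(Jm-U_i).$$

The workers' blocks are orthogonal. By Cauchy–Schwarz and (15),
$$21\Gamma JmD\ge W\ge\frac1n\sum_i\int\|\nabla h_i\|\,|ds_i|\ge\frac{FD}2\Big(\frac{Jm}2-\frac Un\Big).$$
Since $F=168\Gamma$, this gives $U\ge nJm/4$. Consequently $\mathbb E\,U\ge nJm/16$, and the same bound holds for some fixed choice of the hidden vectors.

**Step 3: choosing the parameters.** Put
$$X=\frac{\Delta}{56F}=\frac K{896nF}.$$
Then $X=\Theta(K/(n\Gamma))$, and $X\ge1$ when $c$ is small enough. The first condition in (15) reads $X/3\le Jm^{3/2}\le X$.

In the convex version, take $J=1$ and $m=\lfloor X^{2/3}\rfloor$. Then (15) holds for every $\sigma\ge0$, and
$$\mathbb E\,U=\Omega(nX^{2/3})=\Omega\big(n^{1/3}(K/\Gamma)^{2/3}\big).$$

For $0<\sigma\le L/n$, take the weakly convex version with
$$m=\big\lceil(L/(n\sigma))^{2/3}\big\rceil,\qquad J=\lfloor X/m^{3/2}\rfloor.$$
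If $J\ge1$, then (15) holds, and
$$\mathbb E\,U=\Omega(nX/\sqrt m)=\Omega\big((n\sigma/L)^{1/3}K/\Gamma\big).$$
If $J=0$, then $X/\sqrt m\le X^{2/3}$, so the convex version already gives this bound.

The larger of the two bounds is at least half their sum, which proves the theorem. $\square$
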